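# Information Regularization on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a graph is needed to express an information regularizer. Given uniformly weighted regions on $n$ points, with polynomially bounded priors, and any fixed $\epsilon>0$, we construct new regions with only $n\,\mathrm{polylog}\,n$ memberships in total. Their regularizer agrees with the original within a factor $1\pm\epsilon$ on every soft labeling, over every label set. If the weights within a region vary by a factor $r$, distortion $D$ is achieved with essentially $n r^{1/D}$ memberships. We prove that no data structure has a better exponent, and that the cost must grow exponentially with $1/\epsilon$.

## 1 Introduction

Information regularization [1, 2] expresses prior knowledge about unlabeled points through overlapping regions, and penalizes the mutual information between points and labels within each region. Corduneanu and Jaakkola [1] minimize the penalty by propagation on the graph that joins each region to its members, and they leave the effect of the choice of regions as the main open issue. A basic part of that issue is how much a dense graph of regions can express that a sparse one cannot.

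For cuts and quadratic penalties on graphs, a nearly linear number of edges always suffices [3, 4, 5]. Similar bounds hold for hypergraphs [6, 7, 8], and for sums of norms and of losses of linear forms [9, 10, 11]. These latter results count terms, each of which may involve all $n$ points. They also do not cover mutual information, which depends on the level of the label probabilities as well as on their differences.

When total size is counted, hypergraph cuts cannot be compressed to nearly linear size. Hyperedges with $k$ points require $\Omega(nk)$ bits at constant accuracy, for $k$ up to $n^{c/\log\log n}$ [12]. Nearly linear total size is possible for cuts if an additive error is allowed [13]. For the information regularizer, the only earlier guarantee we know of compares entropy with a variance [14] and sparsifies the variance. This loses a factor logarithmic in the size of the regions.

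We show that information regularizers with uniformly weighted regions have nearly linear total size, at any fixed relative accuracy. For general weights we find the exact exponent of the trade-off between size and distortion. The sparse representation is again a set of regions, so the algorithm of [1] runs on it unchanged. In the language of information theory, we replace a channel by a sparse channel that loses nearly the same amount of information about every variable attached to its input.

Section 2 states the results. We then show how to split regions and how to sample them, combine the two operations into an algorithm, extend it to weighted regions, and prove the lower bounds.

## 2 The sparsification problem

Let $\mathcal S$ be a set of $n$ points. A *region system* is a joint distribution $P(x,R)$ over points and regions, in which the members of $R$ are the support of $P(\cdot|R)$. The marginal $P(x)$ is uniform in [1], but we only need it to be positive. For conditionals $Q(y|x)$ over a finite label set, the regularizer is

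$$
J_c(Q;P)=I(x;y|R)=\sum_{R,x,y}P(x,R)\,Q(y|x)\log\frac{Q(y|x)}{Q(y|R)} \tag{1}
$$

where $Q(y|R)=\sum_xP(x|R)Q(y|x)$.

The *size* of $P$ is the number of pairs with $P(x,R)>0$, that is, the number of edges in the propagation graph. Its *imbalance* is the largest ratio $P(x|R)/P(x'|R)$ between two members of a region. Uniformly weighted regions, used in the counting analysis and the document experiments of [1], have imbalance 1 whatever their sizes and priors.

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Theorem 1** *Let $P$ have imbalance at most $r$, and let its nonzero entries be at least $e^{-\Lambda}$, where $\Lambda\ge2$. For every $D\ge1$ and $0<\epsilon\le1/2$ there is a region system $P'$ with the same marginal on $\mathcal S$ and of size at most*

$$
n\,r^{1/D}\,(\Lambda/\epsilon)^{C/\epsilon}
$$

*such that, for every label set and every $Q$,*

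$$
\frac{1-\epsilon}{D}\,J_c(Q;P)\le J_c(Q;P')\le J_c(Q;P).
$$

*For fixed $\epsilon$, a randomized algorithm finds $P'$ with probability at least $1/2$ in time polynomial in $e^\Lambda$.*

For $r=D=1$, $\Lambda=O(\log n)$ and fixed $\epsilon$, the size is $n\,\mathrm{polylog}\,n$. Selecting and reweighting the given regions cannot achieve this. Take a set $A$ of $n/2$ points and the regions $A\cup\{x\}$ for $x\notin A$. If one region is dropped, the labeling that singles out its point $x$ becomes free, so more than $n^2/4$ memberships must be kept.

Our lower bounds apply to any representation. A *sketch with distortion $D$* encodes each system by a bit string from which a number in $[J_c(Q;P)/D,\,J_c(Q;P)]$ can be computed for every binary $Q$.

**Theorem 2** *The following hold for systems with uniform marginal.*

*(a) Let $r\ge2$ be an integer with $C\log r\le r^{1/D}\le n$. A sketch with distortion $D$ for systems of imbalance at most $r$ needs $c\,n\,r^{1/D}/\log^2r$ bits.*

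*(b) Let $\epsilon\le c$ and $n\ge4$. A sketch with distortion $1+\epsilon$ for systems of imbalance 1 needs $c\,n\min(n,e^{c/\epsilon})$ bits, even for hard labelings.*

*The same bounds, divided by $C\log(nr)$, hold for the size of an approximating region system.*

In particular, fix $D>1$ and $0<a\le D$. For polynomially bounded probabilities and imbalance $n^a$, the optimal size at distortion $D$ is

$$
n^{1+a/D+o(1)}.
$$

The upper bound follows from Theorem 1 with $\epsilon=1/\sqrt{\log n}$ and $(1-\epsilon)D$ in place of $D$.

## 3 Regularizer and the splitting of regions

We work with one label at a time, and with unnormalized measures. For a measure $\mu$ and a function $f>0$, let $|\mu|$ be the total mass, $\mu(f)=\sum_x\mu_xf_x$, and $\bar f_\mu=\mu(f)/|\mu|$. Define

$$
d(a,b)=a\log\frac ab-a+b,\qquad \mathrm{Ent}_\mu f=\sum_x\mu_x\,d(f_x,\bar f_\mu).
$$

A *system* is a finite list of measures $\mu_R$. Its *degree* is the measure $\sum_R\mu_R$, its *size* is the sum of the support sizes, and its *cost* is $F(f)=\sum_R\mathrm{Ent}_{\mu_R}f$. With $\mu_R=P(\cdot,R)$ we have $J_c(Q;P)=\sum_yF(Q(y|\cdot))$. It therefore suffices to approximate $F$. Functions with zeros are covered by continuity.

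Expanding both sides shows that, for every $b>0$,

$$
\sum_x\mu_x\,d(f_x,b)=\mathrm{Ent}_\mu f+|\mu|\,d(\bar f_\mu,b). \tag{2}
$$

Thus $\mathrm{Ent}_\mu f$ is the minimum of the left side over $b$. It is increasing and superadditive in $\mu$, and homogeneous in both $\mu$ and $f$.

Let $\Phi(\alpha,a;\alpha',a')$ be the entropy of two points with masses $\alpha,\alpha'$ and values $a,a'$. For any two measures, (2) gives the chain rule

$$
\mathrm{Ent}_{\nu+\eta}f=\mathrm{Ent}_\nu f+\mathrm{Ent}_\eta f+\Phi(|\nu|,\bar f_\nu;|\eta|,\bar f_\eta). \tag{3}
$$

Write $\varphi(u)=d(1+u,1)$ for $u\ge-1$, and let $\asymp$ denote equality up to absolute constants. We use the estimates

$$
(\sqrt a-\sqrt b)^2\le d(a,b)\le C\big(1+\log_+\tfrac ab\big)(\sqrt a-\sqrt b)^2, \tag{4}
$$

$$
a\log^2\tfrac ab\le C\big(1+\log_+\tfrac ab\big)\,d(a,b),\qquad \varphi(u)\asymp|u|\log(1+|u|). \tag{5}
$$

The first inequality is $\log t\ge1-1/t$ at $t=\sqrt{a/b}$. The others follow by comparing the two sides as $a/b$, or $1+u$, tends to $0$, $1$ and $\infty$. By Taylor's theorem we also have $d(a,b)=(a-b)^2/(2\xi)$ for some $\xi$ between $a$ and $b$.

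**Lemma 3** *As a function of $z=\sqrt{\alpha a}$, with the other arguments fixed, $\sqrt{\Phi(\alpha,a;\alpha',a')}$ has Lipschitz constant $C\sqrt{1+\log(1+\alpha'/\alpha)}$. On the range $a\le U$, the function $\sqrt{\alpha\,d(a,1)}$ has Lipschitz constant $C\sqrt{1+\log_+U}$ in $z$.*

**Proof** Let $b$ be the mean of the two points in the first case, and $b=1$ in the second. The quantity under the root is at least $\alpha\,d(a,b)$, and its derivative in $z$ is $2z\log(a/b)$. By (5), the squared derivative of the root is at most $C(1+\log_+(a/b))$. In the first case $a/b\le1+\alpha'/\alpha$. $\square$

The next lemma detaches the light parts of a region. Each part only needs to be compared with a single atom carrying the mean of the region, and this atom can be much lighter than the region.

**Lemma 4** *Let $0<\kappa\le\beta\le1/2$, and let $\mu=\nu_0+\nu_1+\dots+\nu_t$ with $\sum_{j\ge1}|\nu_j|\le\kappa|\mu|$. Then*

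$$
\Big(1-C\,\frac{\log(1/\beta)}{\log(1/\kappa)}\Big)\mathrm{Ent}_\mu f\le\sum_{j\ge0}\mathrm{Ent}_{\nu_j}f+\sum_{j\ge1}\Phi\big(|\nu_j|,\bar f_{\nu_j};\beta|\mu|,\bar f_\mu\big)\le\mathrm{Ent}_\mu f .
$$

**Proof** Normalize $|\mu|=\bar f_\mu=1$, and put $\alpha_j=|\nu_j|$ and $u_j=\bar f_{\nu_j}-1$. By (2), $\mathrm{Ent}_\mu f=\sum_{j\ge0}(\mathrm{Ent}_{\nu_j}f+\alpha_j\varphi(u_j))$. Applying (2) to each $\Phi$ shows that this exceeds the middle expression by exactly

$$
\alpha_0\varphi(u_0)+\sum_{j\ge1}(\alpha_j+\beta)\,\varphi\Big(\frac{\alpha_ju_j}{\alpha_j+\beta}\Big). \tag{6}
$$

This is nonnegative, which gives the upper bound.

The function $s\mapsto\log\log(1+e^s)$ is concave, so $\log(1+z/\beta)/\log(1+z/\kappa)$ is nondecreasing in $z$. For $z\le1$ the ratio is thus at most $\gamma=C\log(1/\beta)/\log(1/\kappa)$.

For $j\ge1$ let $z=\alpha_j|u_j|\le1$. By (5), the $j$th term of (6) is at most $Cz\log(1+z/\beta)$, while $\alpha_j\varphi(u_j)\ge cz\log(1+z/\kappa)$. These terms therefore sum to at most $C\gamma\,\mathrm{Ent}_\mu f$.

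For the first term let $z=\alpha_0|u_0|=|\sum_{j\ge1}\alpha_ju_j|\le1$. Since $\alpha_0\ge\beta$, this term is at most $Cz\log(1+z/\beta)$. Jensen's inequality and (5) give $\sum_{j\ge1}\alpha_j\varphi(u_j)\ge cz\log(1+z/\kappa)$. The first term is therefore also at most $C\gamma\,\mathrm{Ent}_\mu f$. $\square$

## 4 Sampling and the description of labelings

We want to sample regions at a rate that leaves each point in only polylogarithmically many of them. If regions have $k$ members, about $n/k$ regions survive, which is too few for a union bound over an $n$-dimensional space of labelings. We use instead the fact that the regional averages of a labeling have short approximate descriptions. The descriptions come from iterative scaling [15], and the idea of obtaining covers from such update sequences is borrowed from learning theory [16].

*Sampling at rate $\pi$* keeps each term independently with probability $\pi$ and multiplies the kept terms by $1/\pi$. A tilde denotes a sampled sum. For numbers $a_i\in[0,a]$ and $0<\zeta\le1$, Bernstein's inequality gives

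$$
\Big|\widetilde{\sum}\,a_i-\sum a_i\Big|\le\zeta\sum a_i+\frac{Cta}{\zeta\pi} \tag{7}
$$

with probability at least $1-2e^{-t}$.

**Lemma 5** *Let $\Delta$ be a measure on a finite set $V$ with all $\Delta_v\ge1$. For $i=1,\dots,M$ let $\nu_i$ be a nonzero measure on $V$, and let $\eta_i$ be zero or a single atom. Suppose that*

$$
\sum_i\nu_i\le\Delta,\qquad \nu_i\le\rho\Delta,\qquad \eta_i\le\rho\Delta .
$$

*Let $0<\zeta\le1/2$ and $\ell\ge2$. Suppose that $M$, $|\Delta|$, $\zeta$ and all nonzero masses $|\nu_i|,|\eta_i|$ lie in $[e^{-\ell},e^\ell]$. Sample $G=\sum_i\mathrm{Ent}_{\nu_i+\eta_i}$ at rate $\pi=\min(1,\rho\ell^3/\zeta^4)$. With probability at least $1-e^{-\ell}$ we have $|\widetilde\sum\nu_i-\sum\nu_i|\le C\zeta\Delta$ and*

$$
|\widetilde G(f)-G(f)|\le C\zeta\,\big(G(f)+\mathrm{Ent}_\Delta f\big)\quad\text{for all }f>0 .
$$

No bound on $\sum_i\eta_i$ in terms of $\Delta$ is assumed. This is needed in Section 5, where the atoms are much heavier than the parts they accompany.

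**Proof** We may assume $\pi<1$. Note that $\pi\ge\rho\ge|\nu_1|/|\Delta|\ge e^{-2\ell}$. Normalize $\bar f_\Delta=1$, so that $f\le e^\ell$, and write $E=\mathrm{Ent}_\Delta f$.

Suppose that $0<\|f-1\|_\infty<\zeta$. Replace $f$ by $1+t(f-1)$ with $t=\zeta/\|f-1\|_\infty$. By the Taylor formula for $d$, every entropy is multiplied by $(1+O(\zeta))t^2$. It is therefore enough to treat $\|f-1\|_\infty\ge\zeta$, in which case $E\ge\zeta^2/4$.

By (2) and (3),

$$
\mathrm{Ent}_{\nu_i+\eta_i}f=\nu_i\big(d(f,1)\big)-|\nu_i|\,d(\bar f_{\nu_i},1)+\Phi(|\nu_i|,\bar f_{\nu_i};|\eta_i|,\bar f_{\eta_i}), \tag{8}
$$

where the last term is absent if $\eta_i=0$. Applying (7) at each vertex with $t=3\ell$ proves the assertion about $\widetilde\sum\nu_i$. It follows that the sampling error of the first terms of (8) is at most $C\zeta E$.

Let $T_i(f)$ denote either the second term of (8), without its sign, or the third. In both cases

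$$
0\le T_i(f)\le e^{4\ell},\qquad T_i(1)=0,\qquad \sum_iT_i(f)\le G(f)+E .
$$

It remains to bound the sampling error of $\sum_iT_i$.

*Short descriptions.* Given $\tau>0$, we construct a function $g$ such that

$$
\big|\sqrt{m(f)}-\sqrt{m(g)}\big|\le\tau\quad\text{for all }m\in\{\nu_i,\eta_i: i\le M\}. \tag{9}
$$

Start from $g=1$. While some $m$ violates (9), put $a=m(f)$ and $b=m(g)$. Choose $\lambda=\pm2^{-j}$ with the sign of $a-b$ and with

$$
\frac14\,\frac{|a-b|}{a+b}<|\lambda|\le\frac12\,\frac{|a-b|}{a+b}.
$$

Multiply each $g_v$ by $e^{\lambda z_v}$, where $z_v=m_v/(\rho\Delta_v)\in[0,1]$. Since $e^{\lambda z_v}-1\le(\lambda+\lambda^2)z_v$, the potential $\sum_v\Delta_vd(f_v,g_v)$ decreases by at least

$$
\frac{\lambda(a-b)-\lambda^2b}{\rho}\ge\frac{(a-b)^2}{8\rho(a+b)}\ge\frac{\tau^2}{8\rho}.
$$

The potential starts at $E$ and is nonnegative, so there are at most $8\rho E/\tau^2$ updates.

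At a violation, $|a-b|/(a+b)\ge\tau/(2\sqrt a+\tau)$, and $a\le e^{2\ell}$. Hence $j=O(\ell)$ whenever $\tau\ge e^{-O(\ell)}$. Each update is then one of $e^{O(\ell)}$ possibilities $(m,\lambda)$, from a list that does not depend on $f$.

*Level sets.* Let $\theta$ range over the $O(\ell/\zeta)$ powers of $1+\zeta$ in $[e^{-4\ell},e^{4\ell}]$. For each $\theta$, construct $g_\theta$ with $\tau=c\zeta\theta/\sqrt\ell$. By (9), the means of $g_\theta$ under the $\nu_i$ are at most $e^{O(\ell)}$. For small enough $c$, Lemma 3 therefore gives

$$
\big|\sqrt{T_i(f)}-\sqrt{T_i(g_\theta)}\big|\le\zeta\theta\quad\text{for all }i. \tag{10}
$$

The set $S_\theta=\{i:T_i(g_\theta)>\theta^2\}$ is determined by $\theta$ and a sequence of $u\le C\rho\ell E/(\zeta\theta)^2$ updates. It is empty if $u=0$. For each $u\ge1$ there are $e^{O(u\ell)}$ possible sets.

Apply (7) with $t=Cu\ell$ to all these sets, for all $u\ge1$. For large enough $C$ the total failure probability, including that at the vertices, is at most $e^{-\ell}$. Outside the failure event, for all $f$ and $\theta$,

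$$
\big|\widetilde{|S_\theta|}-|S_\theta|\big|\le\zeta|S_\theta|+\frac{C\rho\ell^2}{\zeta^3\pi}\,\frac E{\theta^2}=\zeta|S_\theta|+\frac{C\zeta}{\ell}\,\frac E{\theta^2}. \tag{11}
$$

Now define

$$
T_i'=\sum_{\theta:\,i\in S_\theta}\big((1+\zeta)^2-1\big)\theta^2 .
$$

Summing (11) with these coefficients bounds the sampling error of $\sum_iT'_i$ by $\zeta\sum_iT_i'+C\zeta E$.

By (10), $i\in S_\theta$ when $\sqrt{T_i(f)}>(1+\zeta)\theta$, and $i\notin S_\theta$ when $\sqrt{T_i(f)}\le(1-\zeta)\theta$. Telescoping gives $|T_i'-T_i(f)|\le C\zeta T_i(f)+Ce^{-8\ell}$. The additive terms contribute at most $Ce^{-8\ell}M/\pi\le C\zeta E$ to either sum. The sampling error of $\sum_iT_i(f)$ is thus at most $C\zeta(G(f)+E)$. $\square$

## 5 Sparsification algorithm

The error $\mathrm{Ent}_\Delta f$ in Lemma 5 becomes a relative error on a well connected graph. We obtain such graphs by the usual expander decomposition [17, 4], with an added degree requirement. The *energy* of $f$ on a multigraph is the sum of $(\sqrt{f_u}-\sqrt{f_v})^2$ over its edges.

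**Lemma 6** *Consider a multigraph with $N\ge1$ edges and vertex weights $\omega_v\ge0$ of total at most $W>0$. Let $0<\kappa\le1/2$. In polynomial time one can delete at most $\kappa N$ edges so that every remaining component with an edge, called a piece, has the following properties. Its degree measure $\Delta$ satisfies $\Delta_v\ge\kappa N\omega_v/(2W)$. For every $f$, $\mathrm{Ent}_\Delta f$ is at most $C\kappa^{-2}\log^3(2N)$ times the energy of $f$ on the piece.*

**Proof** Let $\chi=\kappa/(4\log_2 2N)$, and repeat two operations as long as possible. If a vertex has positive degree below the required bound, delete its edges. If the normalized Laplacian of a component has spectral gap below $\chi^2/2$, Cheeger's inequality provides a cut whose size is at most $\chi$ times the volume of its smaller side. Delete that cut.

The first operation removes at most $\kappa N/2$ edges in total. For the second, charge $\chi$ to every edge endpoint on the smaller side. Each charge at least halves the volume of the endpoint's component, so the total is at most $2N\chi\log_2 2N=\kappa N/2$.

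On a piece we have $f\le2N\bar f_\Delta$. By (4), $\mathrm{Ent}_\Delta f$ is at most $C\log(2N)$ times

$$
\Delta\Big(\big(\sqrt f-\sqrt{\bar f_\Delta}\big)^2\Big)\le2\min_b\Delta\big((\sqrt f-b)^2\big).
$$

The last inequality holds because the mean of $\sqrt f$ lies between $0$ and $\sqrt{\bar f_\Delta}$. The minimum is at most $2\chi^{-2}$ times the energy. $\square$

We can now treat unweighted sets of comparable sizes, which is the main case.

**Theorem 7** *Consider a family of subsets of $n$ points, with repetitions allowed, each carrying its counting measure. Suppose that all sets have size in $[k,2k)$ and that the total size is $N$. Let $0<\epsilon\le1/2$ and $\ell\ge C_0(\log(nN)+\epsilon^{-2})$, where $C_0$ is a large absolute constant. In polynomial time one can sample a system of expected size at most $n\ell^{C/\epsilon}$ such that, with probability at least $1-e^{-\ell/2}$, its cost satisfies $|F'-F|\le C\epsilon F$ for all $f$, and its degree is at most $1+C\epsilon$ times the original degree.*

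**Proof** Set

$$
\delta=\epsilon/\ell,\qquad\beta=\delta^2/\ell^4,\qquad\kappa=\beta^{1/\epsilon},\qquad\zeta=\delta\kappa^2/\ell^6 .
$$

Then $1/\zeta\le\ell^{C/\epsilon}\le e^\ell$. The algorithm works in rounds, each of which replaces at least half of the remaining sets.

We describe one round. Let $M$, $N$ and $F$ now denote the number, total size and cost of the remaining sets, so that $N\le2kM$. Extend $f$ to their bipartite incidence graph by giving the vertex $R$ the value $\bar f_R$. By (4), the energy of this extension is at most $F$. No choice made by the algorithm will depend on $f$.

*Step 1: hubs and cores.* Apply Lemma 6 to the incidence graph twice, separately, with weight 1 on points, weight 0 on sets, and $W=n$. Use parameter $1/16$ the first time and $\kappa/8$ the second time.

Call a set *good* if it loses at most $k/2$ edges in the first decomposition and at most $\kappa k$ in the second. Each condition fails for at most $M/4$ sets. The good sets are the ones replaced in this round. Let $F_{\rm good}$ be their cost.

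For a good set $R$, its *hub* $B(R)$ is its piece in the first decomposition. Its *core* $A_R$ consists of its neighbors that remain in the second decomposition. Its *fringe* is $R\setminus A_R$, which has at most $\kappa k$ points. Hubs are disjoint and each contains at least $k/2$ points, so

$$
\text{there are at most }2n/k\text{ hubs.} \tag{12}
$$

For a hub $B$, let $\sigma_B$ be its degree measure restricted to points, and put $f_B=\bar f_{\sigma_B}$. If $M_B$ good sets have hub $B$, then $|\sigma_B|\ge kM_B/2$. We have

$$
\sum_B\mathrm{Ent}_{\sigma_B}f\le C\ell^3F,\qquad\sum_{R\text{ good}}k\Big(\sqrt{\bar f_R}-\sqrt{f_{B(R)}}\Big)^2\le C\ell^3F. \tag{13}
$$

The first bound is Lemma 6. For the second, insert $\sqrt{f_x}$ between the two roots, average over the at least $k/2$ neighbors $x$ of $R$ in its hub, and apply (4) and the first bound.

*Step 2: sampling the cores.* In each piece of the second decomposition, apply Lemma 5 to the cores of the good sets. Take $\eta_i=0$, let $\Delta$ be the degree measure on the points, and put $\rho=16n/(\kappa N)$.

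By Lemma 6, the total error is at most $C\zeta\kappa^{-2}\ell^3F\le C\delta F$. The expected size is at most $\pi N\le16n\ell^3/(\kappa\zeta^4)$.

*Step 3: sampling the fringes.* Form a multigraph whose vertices are the points and one new vertex for each hub. For every good $R$ and every $x$ in its fringe, add an edge from $x$ to $B(R)$. Give the vertex $B$ the value $f_B$. Inserting $\sqrt{\bar f_R}$ in each edge and using (13) bounds the energy of this graph by $C\ell^3F$.

Give points weight 1 and hub vertices weight $k$. By (12) we may take $W=3n$. Apply Lemma 6 with parameter $1/2$, then apply it to the deleted edges, and continue in this way. After at most $\ell$ stages every edge lies in exactly one piece. The degree measures $\Delta$ of all these pieces satisfy

$$
\sum\mathrm{Ent}_\Delta f\le C\ell^6F. \tag{14}
$$

Let $\nu_{R,j}$ be the counting measure on the fringe points of $R$ whose edges are retained in stage $j$. These edges all meet $B(R)$, so they lie in a single piece. If $\nu_{R,j}\ne0$, let $\eta_{R,j}$ be an atom of mass $\beta|R|$ at the vertex $B(R)$. Omitting the indices with $\nu_{R,j}=0$, define

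$$
F^\circ=\sum_{R\text{ good}}\Big(\mathrm{Ent}_{A_R}f+\sum_j\mathrm{Ent}_{\nu_{R,j}+\eta_{R,j}}f\Big).
$$

If the atoms carried the value $\bar f_R$ instead of $f_{B(R)}$, then (3) and Lemma 4 would place this sum in $[(1-C\epsilon)F_{\rm good},F_{\rm good}]$.

Since $|\nu_{R,j}|\le|\eta_{R,j}|$, Lemma 3 applies to the atom with an absolute constant. By (13), changing the values of the atoms moves the vector of all the terms $\sqrt\Phi$ by a squared Euclidean distance of at most $C\beta\ell^4F=C\delta^2F$. Before the change, this vector has squared norm at most $F$. The triangle inequality gives

$$
|F^\circ-F_{\rm good}|\le C\epsilon F_{\rm good}+C\delta F. \tag{15}
$$

Suppose that stage $j$ starts with $N_j$ edges, and put $\rho_j=12n/N_j$. In its pieces, points have degree at least $1/\rho_j$ and hub vertices have degree at least $k/\rho_j$. Since $\beta|R|\le k$, Lemma 5 applies to the pairs $(\nu_{R,j},\eta_{R,j})$ of each piece with $\rho=\rho_j$. Sample them at the corresponding rate $\pi_j$.

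By (14) and (15), the total error is at most $C\zeta\ell^6F\le C\delta F$. The expected size is at most $2\pi_jN_j\le24n\ell^3/\zeta^4$ per stage.

*Step 4: removing the hub vertices.* In stage $j$ there are at most $M_B$ atoms at $B$, each of mass at most $2\beta k$. By (7), with probability at least $1-e^{-\ell}$ their sampled mass is at most

$$
C\beta kM_B+C\beta k\ell/\pi_j,
$$

and the second term can be omitted if $\pi_j=1$. If $\pi_j<1$ and there is at least one atom, then $k\ell/\pi_j\le k/\rho_j$. This is at most the degree of the vertex $B$, which is at most $kM_B$. Summing over the stages, the total sampled mass $m_B$ at $B$ satisfies $m_B\le C\beta\ell|\sigma_B|$.

List the points of $B$ in any order. Cut the measure $(m_B/|\sigma_B|)\sigma_B$ into consecutive portions whose masses equal those of the sampled atoms at $B$, splitting a point where necessary. Replace each atom by its portion $\eta'$. All measures are now supported on the points. Each cut splits at most one point, so the size grows by at most $n$.

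By (2) and (13),

$$
\sum_{B}\sum_{\eta'\text{ from }B}\Big(\mathrm{Ent}_{\eta'}f+|\eta'|\,d(\bar f_{\eta'},f_B)\Big)=\sum_B\frac{m_B}{|\sigma_B|}\mathrm{Ent}_{\sigma_B}f\le C\delta^2F. \tag{16}
$$

By (3), the replacement adds the terms $\mathrm{Ent}_{\eta'}f$ and changes $f_B$ to $\bar f_{\eta'}$ in each $\Phi$. The sampled cost before the replacement is at most $CF$. Lemma 3, (4), (16) and the triangle inequality show, as in Step 3, that the cost changes by at most $C\delta F$.

*Summing over the rounds.* One round replaces the good sets by a system of expected size at most $n\ell^{C/\epsilon}$, with error at most $C\epsilon F_{\rm good}+C\delta F$. By Lemma 5 and Step 4, its degree exceeds that of the good sets by at most $C(\zeta+\beta\ell)\le C\delta$ times the degree of the whole family.

There are at most $\ell$ rounds, and each set is good exactly once. Since $\delta\ell=\epsilon$, the stated bounds follow. Each round involves $O(N)$ failure events, each of probability at most $e^{-\ell}$, so the total failure probability is at most $e^{-\ell/2}$. $\square$

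## 6 Extensions

### 6.1 Weighted regions

To prove Theorem 1, we replace each weighted region by random samples from it, and turn repeated points into distinct copies. The loss from subsampling is a ratio of logarithms, as in the entropy inequality of Bristiel and Caputo for uniformly random subsets [18]. We prove the version that we need.

**Proof of Theorem 1** It suffices to obtain the factor $(1-C\epsilon)/D$ and then rescale $\epsilon$. Both $n$ and the number of regions are at most $e^\Lambda$, and we may assume $r\le e^\Lambda$. For a large constant $C_1$ put

$$
\gamma=1-\frac1{(1+\epsilon)D}\ge\frac\epsilon2,\qquad A=e^{C_1/\epsilon},\qquad s=\lceil A\Lambda r^{1-\gamma}\rceil .
$$

Fix a region, and work on its support. Let $p=P(\cdot|R)$, $p_*=\max_xp_x$ and $k=\lceil s/p_*\rceil$. Normalize $p(f)=1$, so that $f\le r/p_*$.

*A pointwise inequality.* We claim that

$$
d(f_x,b_x)\ge(1-\gamma)\,d(f_x,1),\qquad\text{where } b_x=1+(f_x-1)/k. \tag{17}
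$$

Write $u=f_x-1$. Since $\log b_x\le b_x-1$, the left side is at least $\varphi(u)-u\log(1+u/k)$.

If $u\le\sqrt A$, then $u\log(1+u/k)\le2u^2/A$ and $\varphi(u)\ge u^2/(4\sqrt A)$. This suffices because $8/\sqrt A\le\gamma$.

If $u>\sqrt A$, then $u^\gamma\ge2e$. Also $u/k\le u^\gamma/A$, because $k\ge A(r/p_*)^{1-\gamma}$. Hence $1+u/k\le u^\gamma/e$, and

$$
u\log(1+u/k)\le\gamma u(\log u-1)\le\gamma\varphi(u).
$$

This proves (17).

*Subsampling.* Draw $M$ independent samples, each of $k$ independent points from $p$. Let $\hat p_1,\dots,\hat p_M$ be their empirical distributions, and define

$$
\Gamma_{xx'}=\frac1M\sum_i\hat p_i(x)\hat p_i(x'),\qquad\tilde p_x=\sum_{x'}\Gamma_{xx'},\qquad\tilde b_x=\sum_{x'}\frac{\Gamma_{xx'}f_{x'}}{\tilde p_x}.
$$

The expectation of $\Gamma_{xx'}$ is $p_x\big((1-1/k)p_{x'}+1_{x=x'}/k\big)$. Substituting it for $\Gamma$ turns $\tilde p$ and $\tilde b$ into $p$ and $b$.

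Take $M=e^{C\Lambda}/\epsilon^2$. By Hoeffding's inequality, with probability at least $0.9$, in all regions, every entry of $\Gamma$ is within $\epsilon e^{-20\Lambda}$ of its expectation. Let $U=\|f-1\|_\infty\le e^\Lambda$. Since $\tilde b_x$ and $b_x$ are both averages of $f$, we obtain for all $f$

$$
|\tilde p_x-p_x|\le\epsilon p_x,\qquad|\tilde b_x-b_x|\le\epsilon e^{-3\Lambda}U .
$$

Both $b_x$ and $\tilde b_x$ are at least $1/4$, and between them $|\partial_bd(f_x,b)|=|b-f_x|/b\le8U$. Moreover $\mathrm{Ent}_pf\ge e^{-2\Lambda}U^2/4$. Replacing $b_x$ by $\tilde b_x$ in (17) therefore costs at most $C\epsilon\,\mathrm{Ent}_pf$. For $D\le e^\Lambda$ the same estimates give the sharper bound $C\epsilon\,\mathrm{Ent}_pf/D$. We may assume $D\le e^\Lambda$, since $r^{1/D}\le e$ already at that value.

Superadditivity, the convexity of $d(f_x,\cdot)$, and (17) now give

$$
(1+\epsilon)\,\mathrm{Ent}_pf\ge\frac1M\sum_i\mathrm{Ent}_{\hat p_i}f\ge\sum_x\tilde p_x\,d(f_x,\tilde b_x)\ge\frac{1-C\epsilon}D\,\mathrm{Ent}_pf .
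$$

Replace the region by the $M$ measures $P(R)\hat p_i/M$. The degree grows by a factor of at most $1+\epsilon$.

*Making copies.* The multiplicity of a point in a sample is binomial with mean at most $s+1$. By the Chernoff bound it exceeds $8s$ with probability at most $2^{-8s}$. With probability at least $0.9$ this never happens.

Make $8s$ copies of every point, and represent a point of multiplicity $j$ by its first $j$ copies. Every measure is now a multiple of the counting measure of a subset of $8sn$ points. The multiples lie between $e^{-O(\Lambda+1/\epsilon)}$ and 1.

Round the multiples down to powers of $1+\epsilon$, which changes the cost by a factor of at most $1+\epsilon$. Group the sets by their multiple and by their size rounded down to a power of two. There are $(\Lambda/\epsilon)^{O(1)}$ groups. Apply Theorem 7 to each with $\ell=C(\Lambda+\epsilon^{-2})$, and then merge the copies of each point. Merging does not increase the size, and it preserves the cost of any function that is constant on copies.

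Finally, divide all measures by $1+C\epsilon$, so that the cost is at most $F$ and the degree is at most $P(x)$. Restore the degree to $P(x)$ by adding one-point regions, which cost nothing. The expected size is at most $nr^{1/D}(\Lambda/\epsilon)^{C/\epsilon}$. Markov's inequality and a union bound complete the proof. $\square$

### 6.2 Learning and data processing

The objective of [1] is a nonnegative loss on the labeled points plus a multiple of $J_c$. By Theorem 1, its minimizer on $P'$ is within a factor $D/(1-\epsilon)$ of optimal for the objective on $P$. The system $P'$ is built without labels. It serves every label set, every labeled sample and every value of the regularization parameter.

The system $P$ can also be read as a channel from $x$ to $R$. Its contraction coefficient at the input distribution $P(x)$ is $\eta(P)=\sup_QI(R;y)/I(x;y)$. Since $J_c=I(x;y)-I(R;y)$ and the marginal is preserved, the sparse channel $P'$ satisfies

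$$
\frac{1-\epsilon}D\big(1-\eta(P)\big)\le1-\eta(P')\le1-\eta(P).
$$

## 7 Lower bounds

**Proof of Theorem 2** Both constructions use $\lfloor n/2m\rfloor$ disjoint blocks, each with $m$ left and $m$ right points, where $m\le n/2$. There are at least $n/4$ left points. Every nontrivial region has prior $w=1/(nm)$, and each point lies in at most $m$ of them. One-point regions make the marginal uniform.

(a) Put $L=\log r$, $m=\lfloor e^{-4}r^{1/D}\rfloor$ and $q=\lfloor m/(8L)\rfloor\ge1$. Each left point $x$ chooses a set $N(x)$ of $q$ right points in its block. For each $v\in N(x)$ there is a region $\{x,v\}$, with weight $1/r$ on $x$ and $1-1/r$ on $v$.

Consider two such systems $P,P'$, and suppose that $|N(x)\cap N'(x)|<q/L$ for some $x$. Let $Q(1|\cdot)$ equal 1 at $x$, equal $1/m$ on $N(x)$, and vanish elsewhere.

By (2), the information in a region is at most $1/r$ times the Kullback-Leibler divergence from its left conditional to its right conditional. In $P$ this divergence is $\log m$ for the $q$ regions containing $x$. It is at most $2/m$ for the at most $qm$ other regions meeting $N(x)$, and zero for the rest. Hence

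$$
J_c(Q;P)\le\frac{wq}r(\log m+2)\le\frac{wq}r\cdot\frac{L-2}D .
$$

In $P'$, at least $q(1-1/L)$ regions join $x$ to a point where $Q(1|\cdot)=0$. Each has information at least $L/r$, so $J_c(Q;P')\ge wq(L-1)/r$. The two systems therefore have different sketches.

Now fix $P$ and choose the sets $N'(x)$ independently and uniformly. With $j=\lceil q/L\rceil$,

$$
\Pr\big(|N(x)\cap N'(x)|\ge q/L\big)\le\binom qj\Big(\frac qm\Big)^j\le\Big(\frac e8\Big)^j\le2^{-q/L}.
$$

One string can thus serve at most a fraction $2^{-nq/(4L)}$ of the systems. This proves (a).

(b) Let $m$ be the largest even integer with $m\le n/2$ and $\log(em)\le1/(2400\epsilon)$. Put $k=m/2+1$. Each left point forms one uniform region together with $m/2$ right points of its block, chosen arbitrarily. For a right point $v$, let $N(v)$ be the set of left points whose regions contain $v$.

Write $J(T)$ for the regularizer of the hard labeling with positive set $T$, and $h$ for the binary entropy. If $T$ is a set of left points in the block of $v$, then

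$$
J(\{v\})+J(T)-J(T\cup\{v\})=w\,\big(2h(1/k)-h(2/k)\big)\,|T\cap N(v)| .
$$

The factor in parentheses is at least $1/(2k)$, because $h''\le-k/2$ on $(0,2/k)$. Each term on the left is at most $2wm\log(ek)/k$.

If two systems have the same sketch, their values of $|T\cap N(v)|$ therefore differ by at most $12\epsilon m\log(ek)\le m/200$. Taking $T=N(v)\setminus N'(v)$ and then $T=N'(v)\setminus N(v)$ shows that, in every block, their $m\times m$ membership matrices differ in at most one percent of the entries. Each block admits at least $2^{m^2/2}$ matrices, and at most $2^{m^2/10}$ of them are this close to a given one. Hence $\Omega(nm)$ bits are needed, which proves (b).

Both arguments tolerate an additional additive error of $(nr)^{-C}$ in the estimates. A region system of size $s\le n^2$ yields such a sketch with $O(s\log(nr))$ bits, by rounding its probabilities. For $s>n^2$ there is nothing to prove. This gives the statement about size. $\square$

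## 8 Discussion

The results identify which aspect of the choice of regions can require a dense graph. For polynomially bounded probabilities and fixed accuracy, the number of regions, their sizes and their overlaps do not: $n\,\mathrm{polylog}\,n$ memberships reproduce the regularizer on all labelings. Unequal weights inside regions do, at the rate $r^{1/D}$. The reason is visible in Theorem 2(a). A light point is sensitive to very small probabilities at a heavy neighbor, and those probabilities can be altered at little cost. With uniform weights, a heavy neighbor must consist of many points, and (12) limits the number of such neighbors.

The dependence on $\epsilon$ is settled only up to the base of the exponential, which is a power of $\Lambda/\epsilon$ in Theorem 1 and a constant in Theorem 2. We have not optimized the running time of the construction, and the logarithmic factors are too large to suggest savings on data sets of moderate size.
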